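# FadeGD: pooled-equivalent Federated Learning of smooth strongly convex models, with differential privacy given the minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

SecureFedYJ fits a scalar parameter across silos while opening only values that the fitted parameters already determine. We study how much of this guarantee survives for a $d$-dimensional model whose gradients the clients compute in the clear. We call a protocol *private given the minimizer* if its transcript can be simulated from the pooled minimizer and one differentially private query to the data.

Consider $n$ smooth, strongly convex losses with condition number $\kappa$ and a minimizer of norm at most $R$. We show that accelerated gradient descent with geometrically fading noise reaches any accuracy $\alpha\le R$ with one secure sum per round. Its Gaussian privacy parameter is $O\big(\frac{\kappa}{n}\sqrt{d\log(2\kappa R/\alpha)}\big)$, up to a logarithmic term added to $d$. If the Hessians are Lipschitz, a Newton variant converges quadratically, and its parameter stays bounded as $\alpha\to0$.

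We also prove a worst-case lower bound of order $\frac{\kappa}{n}\sqrt{d\log(R/\alpha)}$ for smooth strongly convex losses. It applies to every protocol that accesses the losses through $Q$ local queries, whatever secure computation it uses. It assumes that $4\le\kappa\le n$, that $R/\alpha$ exceeds a constant, that $d\gtrsim\log(Q\log(R/\alpha))$, and that no client holds more than two thirds of the data.

## 1 Introduction

In cross-silo Federated Learning (FL), a few institutions, such as hospitals, fit one model to records that they may not pool [2]. Two requirements recur. First, the result should be *pooled-equivalent*: it should agree, to any requested precision, with the model fitted on the union of the datasets. Second, the participants, who have agreed to learn this model, should learn as little else as possible. This paper studies the second requirement for strongly convex losses.

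**What the iterates reveal.** Secure aggregation [3] hides each client's gradient, but it opens their sum at every iterate. Two datasets that share a minimizer and differ in one record can then be told apart with certainty. Running the whole training under Secure Multiparty Computation (SMC) avoids this [4], at the price of processing the records in encrypted form.

Marchand et al. [1] found a third way for the Yeo-Johnson transformation. Their protocol, SecureFedYJ, lets clients compute in the clear and opens only the sign of a derivative at each step. By convexity, these signs are a function of the final parameter. The same principle underlies secure protocols for medians [5] and for several greedy algorithms [6]. The argument of [1] relies on the order of the real line. In higher dimension, the minimizer no longer determines the direction of the gradient at other points.

**Exact outputs and differential privacy.** Differential privacy (DP) protects all iterates, but it imposes a floor on the error [7] and so rules out pooled-equivalence. Several works therefore allow an exact output and ask that only the *remaining* leakage be private. He et al. [8] do so for record linkage, Mazloom and Gordon [9] for memory access patterns, and Groce et al. [10] for set intersection. We know of no such guarantee for the iterates of convex optimization, and of no corresponding lower bound.

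The closest algorithmic work is that of Asi et al. [11]. They obtain near-exponential accuracy under DP when all losses share a minimizer, because individual gradients then shrink near the solution. Decaying noise appears in [12], and the small sensitivity of gradient differences is used in [13]. Menart and Nikolov [14] prove lower bounds on the running time of optimizers with private gradient oracles. The quantity bounded here is instead the leakage that remains once the solution is given away.

**Problem and contributions.** We ask how much a pooled-equivalent protocol must reveal about one record beyond the minimizer. The answer is measured by a Gaussian DP parameter $\varepsilon$ (Definition 2.1). Our contributions are the following.

1. For smooth strongly convex losses, we give a protocol, FadeGD, with $\varepsilon=O\big(\frac\kappa n\sqrt{N\log(2\kappa R/\alpha)}\big)$, where $N$ is $d$ plus a logarithmic term (Proposition 3.1). It uses one noisy secure sum per round, and its round count has the same order as that of Nesterov's method. The losses need not share a minimizer, and the data may be split arbitrarily.
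2. For Lipschitz Hessians, we give a quadratically convergent protocol, FadeNewton, whose $\varepsilon$ does not depend on the precision (Proposition 3.2).
3. We prove that both protocols are optimal up to a constant factor, in the high-dimensional regime specified in Corollary 4.2. The lower bound (Proposition 4.1) allows local steps, private channels and unlimited SMC, provided that the losses are accessed through queries made in the clear.
4. In the same query model, we show that smoothness is needed. For regularized Lipschitz losses in high dimension, $\varepsilon$ must grow like $1/\alpha$ over the range given in Proposition 4.3.

Section 5 applies the protocols to logistic regression and to training runs whose final model is itself differentially private.

## 2 Background

**Empirical risk minimization.** We identify a record with its loss. A dataset is a tuple $D=(\ell_1,\dots,\ell_n)$ of functions on $\mathbb R^d$, and we write
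$$F_D=\frac1n\sum_{i=1}^n\ell_i,\qquad x_*(D)=\arg\min F_D .$$
Unless stated otherwise, the losses lie in the class $\mathcal L(\mu,L,M)$. It consists of the $C^2$ functions with $\mu I\preceq\nabla^2\ell\preceq LI$ whose Hessian is $M$-Lipschitz in operator norm. The value $M=\infty$ removes the last condition. We set $\kappa=L/\mu$.

A dataset is *admissible* if $\|x_*(D)\|\le R$. Two datasets are *neighbors* if they differ in one record. The assignment of indices to clients is public. The letters $c$ and $C$ denote positive universal constants, and all maps are assumed measurable.

**Gaussian differential privacy.** A mechanism is $\varepsilon$-GDP if its outputs on two neighbors are at least as hard to distinguish, by any test, as $\mathcal N(0,1)$ and $\mathcal N(\varepsilon,1)$. We use the following facts from [15].

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP.
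- Post-processing preserves GDP. An adaptive composition of $\varepsilon_t$-GDP mechanisms is $(\sum_t\varepsilon_t^2)^{1/2}$-GDP.
- On datasets that differ in $m$ records, the outputs of an $\varepsilon$-GDP mechanism have Kullback-Leibler (KL) divergence at most $(m\varepsilon)^2/2$.
- An $\varepsilon$-GDP mechanism is $\big(\varepsilon^2/2+\varepsilon\sqrt{2\ln(1/\gamma)},\gamma\big)$-DP for every $\gamma\in(0,1)$.

**Secure Multiparty Computation.** We model SMC as an ideal party with secret memory and secret coins, which computes on real numbers and exchanges private messages with the clients.

The losses are accessed only through *queries*. In a query, a client picks a point and obtains the values and derivatives of all its own losses there. The point may depend on everything the client has seen, and it need not be disclosed. A protocol ends with a public output $\hat x$. It is *$\alpha$-accurate* if $\|\hat x-x_*(D)\|\le\alpha$ with probability at least $9/10$ on every admissible dataset.

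**Threat model.** Parties follow the protocol, but they may pool what they see. The server counts as a client without records. The *view* of a coalition consists of its coins, the messages it receives, its queries in order with their answers, and $\hat x$.

**Definition 2.1.** A protocol is *$(\varepsilon,\delta)$-private given the minimizer* if, for every coalition, there are mechanisms $(\mathrm{Sim}_\theta)_{\theta\in\mathbb R^d}$, defined on all datasets of losses from the class, such that:

1. for every fixed $\theta$, the mechanism $D\mapsto\mathrm{Sim}_\theta(D)$ is $\varepsilon$-GDP with respect to the records held outside the coalition;
2. for every admissible $D$, the coalition's view is within total variation distance $\delta$ of $\mathrm{Sim}_{x_*(D)}(D)$.

In words, the coalition could have produced its view by receiving the minimizer and then sending one $\varepsilon$-GDP query to a trusted curator. For $\varepsilon=0$, this is the usual SMC requirement, which the signs opened by SecureFedYJ satisfy [1, Proposition 4.1]. The definition adapts those of [8, 9, 10]. It lets the private query depend on the output, and this dependence is what our protocols exploit.

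## 3 Two protocols with fading noise: FadeGD and FadeNewton

Our starting point is the identity
$$\nabla F_D(y)=\frac1n\sum_{i=1}^n\big[\nabla\ell_i(y)-\nabla\ell_i(x_*)\big].\tag{1}$$
As a function of the data, the left side has a sensitivity that does not vanish as $y\to x_*$. With $x_*$ held fixed, the right side has sensitivity at most $L\|y-x_*\|/n$. The protocol computes the left side and the simulator computes the right side. The noise can therefore shrink at the same rate as the error.

**Proposition 3.1.** *Let the losses lie in $\mathcal L(\mu,L,\infty)$. Let $0<\alpha\le R$, $\delta\in(0,1)$ and $\Lambda=\ln(4\kappa R^2/\alpha^2)$. FadeGD runs for $T\le3\sqrt\kappa\,\Lambda$ rounds. On every admissible dataset, its output is within $\alpha$ of $x_*$ with probability at least $1-\delta$. It is $(\varepsilon,\delta)$-private given the minimizer, with*
$$\varepsilon=\frac{30\,\kappa}{n}\sqrt{N\Lambda},\qquad N=d+\ln\frac{T+1}{\delta}.$$

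> **Algorithm 1: FadeGD**
>
> Set $\tau=\kappa^{-1/2}$, $\;a_t=LR^2(1-\tau/2)^t$ and $T=\min\{t:a_t\le\mu\alpha^2/4\}$.
> Set $\sigma_t^2=\tau La_{t+1}/(16N)$ and $x_0=z_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Each client sums its gradients at $y_t=(x_t+\tau z_t)/(1+\tau)$ and passes the sum to the SMC.
> 2. The SMC draws $e_t\sim\mathcal N(0,\sigma_t^2I)$ and opens $g_t=\nabla F_D(y_t)+e_t$.
> 3. Each client sets $x_{t+1}=y_t-g_t/L$ and $z_{t+1}=(1-\tau)z_t+\tau y_t-\tau g_t/\mu$.
>
> Output $x_T$.

Without noise, this is Nesterov's method [16]. The number of secure arithmetic operations does not depend on $n$.

**Accuracy of FadeGD.** The following lemma is proved in Appendix A.1.

**Lemma 3.1.** *On an admissible dataset, with probability at least $1-\delta$, the points $x_t$, $y_t$ and $z_t$ are within $2\sqrt{a_t/\mu}$ of $x_*$ for all $t\le T$.*

At $t=T$, this radius is at most $\alpha$. Moreover $T\le\lceil2\Lambda/\tau\rceil\le3\Lambda/\tau$. Only the privacy claim remains.

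**Privacy leakage.**

*Proof of Proposition 3.1.* Define $\mathrm{Sim}_\theta(D)$ by running Algorithm 1 with two changes. It halts at round $t$ if $\|y_t-\theta\|>3\sqrt{a_t/\mu}$. Otherwise it releases
$$g_t=\nabla F_D(y_t)-\nabla F_D(\theta)+e_t .$$
The point $y_t$ and the decision to halt depend only on $\theta$ and on earlier releases.

For neighbors $D$ and $D'$, the map $\nabla F_D-\nabla F_{D'}$ is $(L/n)$-Lipschitz. Round $t$ is therefore $\varepsilon_t$-GDP, where
$$\varepsilon_t^2=\frac{9L^2a_t}{n^2\mu\sigma_t^2}=\frac{144\,\kappa N}{n^2\tau}\cdot\frac{a_t}{a_{t+1}}\le\frac{288\,\kappa^2N\tau}{n^2}.$$
Since $\tau T\le3\Lambda$, we get $\sum_t\varepsilon_t^2\le864\,\kappa^2N\Lambda/n^2\le\varepsilon^2$.

Now take $\theta=x_*(D)$, and use the same noise in the real and simulated runs. By (1), the runs agree unless the simulator halts. By Lemma 3.1, it halts with probability at most $\delta$. Finally, a coalition's view is a function of $(g_t)$ and of its own records. ∎

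**Precision needed by the simulator.** The simulator is as efficient as the protocol, and it does not extract information from remote digits of $x_*$. Any $\theta$ within $\delta\alpha/(8\kappa\sqrt N)$ of $x_*$ gives a simulation error of at most $2\delta$ (Appendix A.2).

**A second-order method.** Marchand et al. [1] leave open the use of second-order methods to speed up their search. In our setting, such a method also removes the dependence of $\varepsilon$ on the precision, provided that the Hessian stays inside the SMC.

> **Algorithm 2: FadeNewton**
>
> Obtain $u_0$ from FadeGD with parameters $\alpha_0=\min\{R,\mu/(4M)\}$ and $\delta/2$.
> Set $\rho_k=\frac\mu M2^{-k-1}2^{-2^k}$ and $N_k=2d+3\ln(2^{k+2}/\delta)$.
>
> For $k=0,1,\dots$:
> 1. Each client passes the sums of its gradients and of its Hessians at $u_k$ to the SMC.
> 2. The SMC draws $e'_k\sim\mathcal N(0,I)$ and opens only
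> $$u_{k+1}=u_k-\nabla^2F_D(u_k)^{-1}\nabla F_D(u_k)+\frac{\rho_{k+1}}{2\sqrt{N_k}}\,e'_k .$$

**Proposition 3.2.** *Let the losses lie in $\mathcal L(\mu,L,M)$ with $0<M<\infty$. On every admissible dataset, with probability at least $1-\delta$,*
$$\|u_k-x_*\|\le\frac\mu M\,2^{-2^k}\quad\text{for all }k.$$
*For any number of Newton steps, FadeNewton is $(\varepsilon,\delta)$-private given the minimizer with $\varepsilon=C\frac\kappa n\sqrt{N\Lambda}$. Here $N$ and $\Lambda$ are those of Proposition 3.1 for the parameters $(\alpha_0,\delta/2)$.*

The proof is in Appendix A.3.

## 4 Lower bounds on the leakage in high dimension

One might hope to do better by opening less than a noisy gradient, as SecureFedYJ does, or by letting clients take private local steps. The next result limits all such strategies.

**Proposition 4.1.** *Let $4\le\kappa\le n$, and suppose that no client holds more than $2n/3$ records. Put $\bar\alpha=\max\{\alpha,L/M\}$ and assume $R\ge C\bar\alpha$. Consider an $\alpha$-accurate protocol for $\mathcal L(\mu,L,M)$ that makes at most $Q\ge1$ queries in total, where*
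$$d\ge C\ln\big(Q\ln(R/\bar\alpha)\big).$$

*(a) If the protocol is $(\varepsilon,1/10)$-private given the minimizer, then*
$$\varepsilon\ge c\,\frac\kappa n\sqrt{d\,\ln(R/\bar\alpha)} .$$

*(b) Suppose also that $d\ge C\ln n$. The same bound holds if the simulators are only required to be $(\varepsilon,\gamma)$-DP, with $\varepsilon\le1$ and $\gamma\le c\kappa/n$.*

The proof, in Appendix B, splits the clients into two coalitions and hides the minimizer in about $\ln(R/\bar\alpha)$ nested balls. Outside each ball, each coalition holds only a noisy share of its location. The first query to enter the ball therefore inherits the errors of both shares. Once the minimizer is disclosed, the coalition that made this query can subtract it and obtain a vector correlated with the other coalition's error. A fingerprinting attack adds up these correlations over all scales.

Hiding information at successive scales is classical in oracle complexity [17]. Fingerprinting comes from [18, 19], its analysis by Gaussian integration by parts is related to [20], and padding with uninformative records follows [7].

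**Corollary 4.2.** *Keep the assumptions on $\kappa$ and on the clients. Let $R\ge C\kappa\bar\alpha$ and $\delta\le1/10$. Let $Q$ be at least the number of queries that FadeGD (if $\alpha\ge L/M$) or FadeNewton (otherwise) uses to reach accuracy $\alpha$. Assume $d\ge C\ln(Q\ln(R/\bar\alpha)/\delta)$. Among $\alpha$-accurate protocols with at most $Q$ queries that are $(\varepsilon,\delta)$-private given the minimizer, the optimal $\varepsilon$ is*
$$\Theta\left(\frac\kappa n\sqrt{d\,\ln\frac{R}{\max\{\alpha,L/M\}}}\right).$$

*Proof.* The lower bound is Proposition 4.1. Under these assumptions, Propositions 3.1 and 3.2 apply in their respective cases with $N=O(d)$ and $\Lambda=O(\ln(R/\bar\alpha))$. ∎

**Non-smooth losses.** Without a bound on the curvature, the dependence on the precision is much worse.

**Proposition 4.3.** *Let each loss be $\frac\mu2\|x\|^2$ plus a convex $G$-Lipschitz function, and let $R=G/\mu$. Suppose that no client holds more than $2n/3$ records, that $G/(\mu n)\le\alpha\le cG/\mu$, and that $d\ge C\ln(2Q)$. An $\alpha$-accurate protocol with at most $Q\ge1$ queries that is $(\varepsilon,1/10)$-private given the minimizer has*
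$$\varepsilon\ge c\,\frac{G\sqrt d}{\mu n\alpha}.$$

The proof is in Appendix B.5. In this class, $x_*$ has sensitivity at most $2G/(\mu n)$. The bound thus has the order of the entire budget that the Gaussian mechanism spends to release $x_*$ with error $\alpha$.

## 5 Applications

**Logistic regression.** Take labels in $\{-1,1\}$, features of norm at most one, and a ridge penalty $\frac\mu2\|x\|^2$ with $\mu\le1$. We may use $L=\mu+\frac14$, $M=\frac1{10}$ and $R=\sqrt{2/\mu}$, and every dataset is admissible. FadeNewton computes the pooled estimator to any precision with
$$\varepsilon=O\left(\frac1{n\mu}\sqrt{\Big(d+\ln\frac1{\mu\delta}\Big)\ln\frac2\mu}\right).$$

**Differentially private final models.** Objective perturbation [21, 22] releases
$$x_\eta(D)=\arg\min_x\;F_D(x)+\langle\eta,x\rangle,$$
where $\eta$ is a secret random vector independent of the data. Its guarantee concerns the exact minimizer. Later analyses cover approximate minimizers [23] and the result of finitely many gradient steps [24]. Our protocols can open every iterate.

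**Proposition 5.1.** *Let the losses be as in Proposition 3.1 or 3.2, and let $\varepsilon$ be the corresponding parameter. Suppose that $x_\eta$ is $(\varepsilon_0,\gamma_0)$-DP on a family of datasets, and that $\mathbb P(\|x_\eta(D)\|>R)\le\delta$ on this family. Run the protocol with the SMC adding the same $\eta$ to every aggregated gradient. For every $\gamma\in(0,1)$, the sequence of all opened values is within total variation distance $2\delta$ of a mechanism that is*
$$\big(\varepsilon_0+\varepsilon^2/2+\varepsilon\sqrt{2\ln(1/\gamma)},\ \gamma_0+\gamma\big)\text{-DP}$$
*on this family.*

*Proof.* Given $\eta$, the run is an ordinary run on the losses $\ell_i+\langle\eta,\cdot\rangle$. Both simulators use only gradient differences and Hessians, so they do not depend on $\eta$. The opened values are therefore within $2\delta$ of the following mechanism: draw $\theta=x_\eta(D)$, then run $\mathrm{Sim}_\theta(D)$. The claim follows by adaptive composition. ∎

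With the other parameters fixed, opening all iterates thus adds $O(1/n)$ to the privacy budget of the final model.

**Non-separable objectives.** Some objectives, including the Yeo-Johnson likelihood, are not sums over records. The proof of Proposition 3.1 uses the sum structure only to bound a sensitivity. It extends to any family of $\mu$-strongly convex, $L$-smooth objectives whose gradient the SMC can assemble from local statistics, provided that $\nabla F_D-\nabla F_{D'}$ is $\beta$-Lipschitz for neighbors. The parameter becomes $\varepsilon=30(\beta/\mu)\sqrt{N\Lambda}$.

## 6 Conclusion

**Summary of our contributions.** Smooth strongly convex models can be trained to any precision with public iterates, so that the transcript amounts to the minimizer plus one differentially private release. In the regime of Corollary 4.2, we have determined the best privacy parameter of this release up to a constant factor. A single noisy secure sum per round attains it when only smoothness is assumed.

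**Limitations and future work.** Privacy given the minimizer does not make the minimizer safe to publish. When that is required, Proposition 5.1 should be used.

The lower bounds are worst-case statements about query access, and their constants are large. They do not cover clients who evaluate gradients under encryption, or special classes such as quadratics, which have small sufficient statistics. The optimal leakage for logistic regression itself remains open.

Finally, we assume ideal SMC over the reals and parties that follow the protocol, and we report no experiments.

## A Further details on FadeGD and FadeNewton

### A.1 Proof of Lemma 3.1

We combine the standard potential for Nesterov's method with a recursion on exponential moments, in the spirit of [25]. Write $F=F_D$, and translate so that $x_*=0$ and $F(x_*)=0$. Let
$$V(x,z)=F(x)+\tfrac\mu2\|z\|^2,\qquad V_t=V(x_t,z_t).$$
By admissibility, $V_0\le LR^2=a_0$.

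**A step without noise.** Drop the index $t$, and put
$$g=\nabla F(y),\quad w=(1-\tau)z+\tau y,\quad\bar x=y-g/L,\quad\bar z=w-\tau g/\mu,\quad\bar V=V(\bar x,\bar z).$$
We have $F(\bar x)\le F(y)-\|g\|^2/(2L)$ and $\tau^2/\mu=1/L$. Hence
$$\bar V\le F(y)+\tfrac\mu2\|w\|^2-\tau\langle g,w\rangle .$$
The definition of $y$ gives $\tau(z-y)=y-x$, so $\tau w=\tau y+(1-\tau)(y-x)$. Also $\|w\|^2\le(1-\tau)\|z\|^2+\tau\|y\|^2$. Therefore
$$\bar V\le\tau\Big[F(y)-\langle g,y\rangle+\tfrac\mu2\|y\|^2\Big]+(1-\tau)\Big[F(y)+\langle g,x-y\rangle+\tfrac\mu2\|z\|^2\Big].$$
The first bracket is at most $F(0)=0$ by strong convexity. The second is at most $V_t$ by convexity. Thus $\bar V\le(1-\tau)V_t$.

**Adding the noise.** We have $x_{t+1}=\bar x-e_t/L$ and $z_{t+1}=\bar z-\tau e_t/\mu$. By smoothness,
$$V_{t+1}\le\bar V-\langle v,e_t\rangle+\|e_t\|^2/L,\qquad v=\nabla F(\bar x)/L+\tau\bar z .$$
Since $\|\nabla F(\bar x)\|^2\le2LF(\bar x)$, we have $\|v\|^2\le4\bar V/L$.

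Put $\lambda_t=N/a_t$ and $p=\lambda_{t+1}\sigma_t^2/L=\tau/16$. Conditionally on the past, a Gaussian integral gives
$$\mathbb E\,e^{\lambda_{t+1}V_{t+1}}\le(1-2p)^{-d/2}\exp\Big(\lambda_{t+1}\bar V+\frac{\lambda_{t+1}^2\sigma_t^2\|v\|^2}{2(1-2p)}\Big)\le\exp\Big(\frac{d\tau}8+\Big(1+\frac\tau4\Big)\lambda_{t+1}\bar V\Big).$$
Because $1-\tau\le(1-\tau/2)^2$,
$$(1+\tau/4)\lambda_{t+1}\bar V\le(1+\tau/4)(1-\tau/2)\lambda_tV_t\le(1-\tau/4)\lambda_tV_t .$$
Let $m_t=\ln\mathbb E\,e^{\lambda_tV_t}$. Jensen's inequality yields $m_{t+1}\le(1-\tau/4)m_t+d\tau/8$. Since $m_0\le N$ and $d\le N$, we get $m_t\le N$ for all $t$. By Markov's inequality,
$$\mathbb P(V_t>2a_t)\le e^{-N}\le\delta/(T+1).$$
If $V_t\le2a_t$, then $x_t$ and $z_t$ have norm at most $2\sqrt{a_t/\mu}$, and so does their convex combination $y_t$. A union bound over $t$ concludes. ∎

### A.2 Simulation from an approximate minimizer

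Let $\|\theta-x_*\|\le\alpha'=\delta\alpha/(8\kappa\sqrt N)$. By minimality of $T$, we have $a_T\ge\mu\alpha^2/8$, so $\alpha'\le\sqrt{a_t/\mu}$ for all $t\le T$. By Lemma 3.1, imposing the halting rule of $\mathrm{Sim}_\theta$ on the real run changes its law by at most $\delta$.

This stopped run differs from $\mathrm{Sim}_\theta(D)$ by the shift $\nabla F_D(\theta)$ in each round, which has norm at most $L\alpha'$. Moreover,
$$\sum_{t<T}\sigma_t^{-2}\le\frac{32N}{\mu a_T}\le\frac{256N}{\mu^2\alpha^2}.$$
By the chain rule, the KL divergence between the two is at most $128N\kappa^2(\alpha'/\alpha)^2=2\delta^2$. Pinsker's inequality bounds their distance by $\delta$. ∎

### A.3 Proof of Proposition 3.2

For a point $\theta$ with $\|u_k-\theta\|\le\rho_k$, put
$$H_D=\nabla^2F_D(u_k),\qquad E_D=H_D(u_k-\theta)-\nabla F_D(u_k)+\nabla F_D(\theta).$$
Then
$$u_k-H_D^{-1}\big(\nabla F_D(u_k)-\nabla F_D(\theta)\big)=\theta+H_D^{-1}E_D .\tag{2}$$
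The vector $E_D$ is an average of $n$ Taylor remainders, each of norm at most $M\rho_k^2/2$. The radii satisfy $M\rho_k^2/\mu=2^{-k}\rho_{k+1}$.

**Accuracy.** The tail bound $\mathbb P(\chi_d^2>2d+3s)\le e^{-s}$ follows from [26, Lemma 1]. Hence, with probability at least $1-\delta$, the event of Lemma 3.1 holds in the first phase and $\|e'_k\|^2\le N_k$ for all $k$.

On this event, $\|u_0-x_*\|\le\rho_0$. If $\|u_k-x_*\|\le\rho_k$, then (2) with $\theta=x_*$ gives
$$\|u_{k+1}-x_*\|\le2^{-k-1}\rho_{k+1}+\rho_{k+1}/2\le\rho_{k+1}.$$
The accuracy claim follows by induction.

**Privacy.** The simulator first runs the simulator of Proposition 3.1. At Newton step $k$, it halts if $\|u_k-\theta\|>\rho_k$. Otherwise it releases (2) plus the prescribed noise. For $\theta=x_*$, it agrees with the real run on the event above.

For neighbors $D$ and $D'$, we have $\|E_D-E_{D'}\|\le M\rho_k^2/n$ and $\|H_D^{-1}-H_{D'}^{-1}\|\le L/(n\mu^2)$. The sensitivity of (2) is therefore at most
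$$\frac{M\rho_k^2}{n\mu}\Big(1+\frac\kappa2\Big)\le\frac{3\kappa}{2n}\,2^{-k}\rho_{k+1}.$$
Step $k$ is thus GDP with parameter $3\kappa2^{-k}\sqrt{N_k}/n$. Finally, $\sum_{k\ge0}4^{-k}N_k\le C(d+\ln(1/\delta))\le CN$. Composing with the first phase gives the result. ∎

## B Proofs of Propositions 4.1 and 4.3

We build a random dataset, establish three lemmas about it, and then choose its parameters.

Since no client holds more than $2n/3$ records, the clients can be divided into two coalitions, numbered 1 and 2, with at least $n/3$ records each. Indeed, if some client holds at least $n/3$ records, take it alone. Otherwise add clients one at a time until $n/3$ is reached.

We order all queries in time, breaking ties by client index. Each query is then a function of all parties' coins and of the earlier answers. We extend this function arbitrarily to answers on which it is undefined, and stop after $Q$ queries. We count the output as a last query of coalition 1, which increases $Q$ by one.

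### B.1 The hard datasets

Fix a smooth function $\chi(y)=\chi_0(\|y\|^2)$ that equals 1 for $\|y\|\le1$ and 0 for $\|y\|\ge2$. Its first three derivatives have operator norm at most some $C_0\ge1$ that does not depend on $d$. Define the constants
$$B=48C_0,\qquad A=2B+3,\qquad\Gamma=64(A+2).$$
Fix $r_0>0$ and an integer $S\ge1$, and let $r_s=r_0\Gamma^{-s}$.

**Lemma B.1.** *Let $p,X\in\mathbb R^d$. Suppose that $\|h_s-p\|\le3r_s$ and $\|b_s-X\|\le3r_s$ for $1\le s\le S$, and put $h_{S+1}=p$. Define*
$$f(x)=\frac12\|x-h_1\|^2-\sum_{s=1}^S\chi\Big(\frac{x-b_s}{Br_s}\Big)\langle x-b_s,\;h_{s+1}-h_s\rangle .\tag{3}$$
*Then:*

1. *$\frac12I\preceq\nabla^2f\preceq\frac32I$, and $\nabla^2f$ is $(1/r_S)$-Lipschitz.*
2. *$\nabla f(X)=X-p$.*
3. *Outside the closed ball $\mathcal B_s$ of center $X$ and radius $Ar_s$, the terms of index at least $s$ vanish. There, $f$ is determined by $h_1,\dots,h_s$ and $b_1,\dots,b_{s-1}$.*

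*Proof.* Term $s$ is affine for $\|x-b_s\|\le Br_s$ and zero for $\|x-b_s\|\ge2Br_s$. This gives item 3. It also shows that the Hessian of term $s$ is supported in the shell $(B-3)r_s\le\|x-X\|\le Ar_s$. These shells are disjoint because $A/\Gamma<B-3$.

We have $\|h_{s+1}-h_s\|\le6r_s$. By the Leibniz rule, for $j\in\{2,3\}$, the derivative of order $j$ of term $s$ has norm at most $(2+j)C_0\cdot6r_s\cdot(Br_s)^{1-j}$. This equals $1/2$ for $j=2$ and is at most $1/r_s$ for $j=3$, which gives item 1.

Near $X$, all cutoffs equal 1, and the gradient telescopes to $x-p$. This gives item 2. ∎

Let $m\le\lceil n/3\rceil$ be a positive integer, and let $k\in\{1,m\}$. For $j\in\{1,2\}$, $1\le i\le k$ and $1\le s\le S$, draw independent $\mathcal N(0,I/d)$ vectors
$$\pi_j,\quad\zeta_s,\quad\omega_{j,s},\quad\xi_{j,i,s}.$$
Write $[v]$ for the projection of $v$ onto the centered ball of radius 3, and set
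$$p_j=r_0[\pi_j],\quad X=\frac{p_1+p_2}2,\quad b_s=X+r_s[\zeta_s],\quad h_{j,i,s}=p_j+r_s[\omega_{j,s}+\xi_{j,i,s}].$$
Let $f_{j,i}$ be the function (3) built from $p_j$, $X$, $(b_s)_s$ and $(h_{j,i,s})_s$.

For each $i\le k$, coalition $j$ receives $m/k$ copies of the loss
$$\frac\mu2\|x\|^2+\frac{n\mu}{2m}\,\varphi_{j,i}(x),\qquad\varphi_{j,i}(x)=2f_{j,i}(x)-\frac12\|x\|^2 .\tag{4}$$
All other records are $\frac\mu2\|x\|^2$. Call this random dataset $D$.

Then $F_D=\frac\mu k\sum_{j,i}f_{j,i}$. By Lemma B.1,
$$x_*(D)=X,\qquad\|X\|\le3r_0 .$$
In particular, the minimizer does not depend on the vectors $\omega$ and $\xi$.

In the next two lemmas we assume
$$\alpha\le r_S,\qquad d\ge C\ln(2kQS).\tag{5}$$
We also assume that all datasets constructed above are admissible for the protocol, and that the protocol is $\alpha$-accurate.

### B.2 The first query that enters a ball

**Lemma B.2.** *With probability at least $4/5$, the following holds for every $s\le S$. Some query lies in $\mathcal B_s$, and the first such query $q$ satisfies*
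$$\langle q-X,\omega_{j,s}\rangle\ge r_s/4\quad\text{for both }j=1\text{ and }j=2.$$

*Proof.* Use the superscript $\circ$ for the quantities defined without projections. Put
$$Y_{j,s}=p_j^\circ+r_s\omega_{j,s},\qquad\bar Y_s=(Y_{1,s}+Y_{2,s})/2 .$$
Let $\mathcal G_s$ be the $\sigma$-field generated by all the coins, all the vectors $\xi$, the $Y_{j,s'}$ with $s'\le s$, and the $b^\circ_{s'}$ with $s'<s$.

*An auxiliary run.* Build the losses from $h^\circ$ and $b^\circ$, deleting the terms of index at least $s$ in (3). Run the protocol on them with the same coins. Since $h^\circ_{j,i,s'}=Y_{j,s'}+r_{s'}\xi_{j,i,s'}$, the queries $q_t^{(s)}$ of this run are $\mathcal G_s$-measurable. If no projection is active, item 3 of Lemma B.1 shows by induction that this run makes the same queries as the real one, up to and including the first query in $\mathcal B_s$.

*The auxiliary run knows little about $\omega_{j,s}$.* Decompose
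$$\omega_{j,s}=\bar\omega_{j,s}+\tilde\omega_{j,s},\qquad\bar\omega_{j,s}=\mathbb E[\omega_{j,s}\mid\mathcal G_s].$$
The coins and the vectors $\xi$ are independent of $(\pi,\zeta,\omega)$. The remaining variables are jointly Gaussian, with independent and identically distributed coordinates. Hence, for some $\nu\in[0,1]$, the vector $\tilde\omega_{j,s}\sim\mathcal N(0,\nu I/d)$ is independent of $\mathcal G_s$, and $\bar\omega_{j,s}\sim\mathcal N(0,(1-\nu)I/d)$.

Since $r_s\omega_{j,s}=Y_{j,s}-p_j^\circ$, each coordinate of $p_j^\circ$ has conditional variance $\nu r_s^2/d$. Conditioning also on $p^\circ_{3-j}$ can only lower this variance. After that conditioning, its inverse is
$$d\Big(r_0^{-2}+\sum_{1\le s'\le s}r_{s'}^{-2}+\frac14\sum_{1\le s'<s}r_{s'}^{-2}\Big)\le d\,r_s^{-2}\big(1+3\Gamma^{-2}\big).$$
Thus $1-\nu\le3/\Gamma^2$.

*A likely event.* Consider the following conditions, for all $j$, $s$ and $t$:

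- no projection is active;
- $\|\omega_{j,s}\|\le2$ and $\langle\omega_{1,s}+\omega_{2,s},\omega_{j,s}\rangle\ge3/4$;
- $\|\bar\omega_{j,s}\|\le4/\Gamma$;
- $|\langle q_t^{(s)}-\bar Y_s,\tilde\omega_{j,s}\rangle|\le(4/\Gamma)\,\|q_t^{(s)}-\bar Y_s\|$.

By Gaussian and chi-square tail bounds, each individual condition fails with probability at most $Ce^{-cd}$. For the last one, this uses the independence of $\tilde\omega_{j,s}$ from $\mathcal G_s$. There are $O(S(k+Q))$ conditions, so by (5) they all hold with probability at least $9/10$. With probability at least $4/5$, they hold and the output is within $\alpha$ of $X$. We work on this event.

*The correlation.* The output lies in every $\mathcal B_s$, so a first query $q$ in $\mathcal B_s$ exists. It is one of the $q_t^{(s)}$. We have $X=\bar Y_s-\frac{r_s}2(\omega_{1,s}+\omega_{2,s})$, so $\|q-\bar Y_s\|\le(A+2)r_s$. Therefore
$$\langle q-X,\omega_{j,s}\rangle=\frac{r_s}2\langle\omega_{1,s}+\omega_{2,s},\omega_{j,s}\rangle+\langle q-\bar Y_s,\omega_{j,s}\rangle\ge\frac{3r_s}8-\frac{8(A+2)r_s}\Gamma=\frac{r_s}4 .\qquad∎$$

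### B.3 The fingerprinting attack

**Lemma B.3.** *Suppose that both coalitions have simulators with total variation error at most $1/10$.*

*(a) If $k=1$ and the simulators are $\varepsilon$-GDP, then $\varepsilon\ge\sqrt{dS}/(32Am)$.*

*(b) If $k=m$ and they are $(\varepsilon,\gamma)$-DP with $\gamma\le1/(128Am)$, then $\sinh\varepsilon\ge\sqrt{dS}/(64Am)$.*

*Proof.* Given $X$ and a coalition's view, define $v_s=(q-X)/r_s$, where $q$ is that coalition's first query in $\mathcal B_s$. If there is no such query, set $v_s=0$. In all cases $\|v_s\|\le A$.

*Choosing the attacker.* The first query in $\mathcal B_s$ overall is also the first such query of the coalition that makes it. By Lemma B.2, for one of the two coalitions, $v_s$ has inner product at least $1/4$ with the other coalition's vector $\omega_{j,s}$ for at least $2S/5$ indices $s$ in expectation. The two cases are treated identically, so assume that this is coalition 1. Write
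$$\omega=(\omega_{2,s})_{s\le S},\qquad\xi_i=(\xi_{2,i,s})_{s\le S},$$
which are vectors in $\mathbb R^{dS}$.

From now on, compute $v_s$ from coalition 1's simulated view $\mathrm{Sim}_X(D)$. This changes the expected count by at most $S/10$, so
$$\sum_s\mathbb P\big(\langle v_s,\omega_s\rangle\ge1/4\big)\ge S/4 .$$
Fix a smooth function $\phi$ that equals 0 on $(-\infty,0]$ and 1 on $[1/4,\infty)$, with $0\le\phi'\le5$. Define
$$\Phi=\big(\phi(\langle v_s,\omega_s\rangle)\,v_s\big)_{s\le S}\in\mathbb R^{dS}.$$
The factor $\phi$ discards the scales at which the correlation is negative. Thus
$$\|\Phi\|\le A\sqrt S,\qquad\mathbb E\langle\Phi,\omega\rangle\ge S/16 .$$

*From the common error to individual records.* The pair $(D,X)$ depends on $\omega$ and the $\xi_i$ only through the sums $w_i=\omega+\xi_i$. Condition on the $w_i$, on the Gaussian vectors other than $\omega$ and the $\xi_i$, and on the simulator's coins. Then every $v_s$ is fixed, and $\omega$ has density proportional to
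$$\exp\Big(-\frac d2\|\omega\|^2-\frac d2\sum_{i=1}^k\|w_i-\omega\|^2\Big).$$
The gradient of its logarithm is $-d(\omega-\sum_i\xi_i)$. Integration by parts gives
$$\mathbb E\Big\langle\Phi,\;\omega-\sum_i\xi_i\Big\rangle=\frac1d\,\mathbb E\sum_s\phi'(\langle v_s,\omega_s\rangle)\|v_s\|^2\le\frac{5A^2S}d\le\frac S{32},$$
where the last step uses (5). Consequently,
$$\sum_{i=1}^k\mathbb E\langle\Phi,\xi_i\rangle\ge S/32 .\tag{6}$$

*Using privacy.* Fix $i$, and replace $\xi_i$ by an independent copy. The resulting dataset $D'$ has the same minimizer $X$. It differs from $D$ in at most $m/k$ records, all held by coalition 2. Compute $\Phi'$ from $\mathrm{Sim}_X(D')$, $X$ and $\omega$, and put
$$Z=\langle\Phi,\xi_i\rangle,\qquad Z'=\langle\Phi',\xi_i\rangle .$$
The vector $\Phi'$ is independent of $\xi_i$. Given $\Phi'$, the variable $Z'$ is therefore a centered Gaussian of variance at most $A^2S/d$. Moreover, given all the Gaussian vectors of the construction and the copy, $Z$ and $Z'$ are the same function of $\mathrm{Sim}_X(D)$ and of $\mathrm{Sim}_X(D')$ respectively.

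(a) By data processing and convexity, the KL divergence between the laws of $Z$ and $Z'$ is at most $(m\varepsilon)^2/2$. For every $\lambda>0$, the Donsker-Varadhan inequality gives
$$\lambda\,\mathbb EZ\le\frac{(m\varepsilon)^2}2+\ln\mathbb E\,e^{\lambda Z'}\le\frac{(m\varepsilon)^2}2+\frac{\lambda^2A^2S}{2d}.$$
Optimizing over $\lambda$ yields $\mathbb EZ\le m\varepsilon A\sqrt{S/d}$. Comparing with (6) proves (a).

(b) Both $|Z|$ and $|Z'|$ are at most $A\sqrt S\,\|\xi_i\|$, whose mean is at most $AS$. Apply the DP inequality conditionally on the Gaussian vectors, and integrate over tail events. For the positive and negative parts, this gives
$$\mathbb EZ_+\le e^{\varepsilon}\,\mathbb EZ'_++\gamma AS,\qquad\mathbb EZ_-\ge e^{-\varepsilon}\,\mathbb EZ'_--\gamma AS .$$
Since $\mathbb EZ'_+=\mathbb EZ'_-\le\frac12A\sqrt{S/d}$, we obtain
$$\mathbb EZ\le A\sqrt{S/d}\,\sinh\varepsilon+2\gamma AS .$$
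Sum over the $m$ values of $i$. The terms in $\gamma$ contribute at most $S/64$, and (6) proves (b). ∎

### B.4 Proof of Proposition 4.1

Take $r_0=R/3$, and let $S$ be the largest integer with $r_S\ge\bar\alpha$. Since $R\ge C\bar\alpha$, we have $S\ge1$ and
$$c\ln(R/\bar\alpha)\le S\le\ln(R/\bar\alpha).$$
Take $m=\lceil n/(\kappa-1)\rceil$. Since $4\le\kappa\le n$, we have $m\le\lceil n/3\rceil$ and $m\le3n/\kappa$.

By Lemma B.1, $0\preceq\nabla^2\varphi_{j,i}\preceq2I$. The Hessian of the loss (4) therefore lies between $\mu I$ and $\mu(1+n/m)I\preceq LI$. Its Lipschitz constant is at most $n\mu/(mr_S)\le L/r_S\le M$. Also $\|X\|\le R$, so all the constructed datasets are admissible.

Condition (5) holds with $k=1$ under the assumptions of part (a), and with $k=m$ under those of part (b). Both parts now follow from Lemma B.3, using $\sinh\varepsilon\le2\varepsilon$ for $\varepsilon\le1$. ∎

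### B.5 Proof of Proposition 4.3

Take $S=k=1$, $r_0=\Gamma\alpha$ and $m=\lceil7\Gamma n\mu\alpha/G\rceil$. In the stated range of $\alpha$, we have $m\le8\Gamma n\mu\alpha/G\le n/3$. In (4), replace $\varphi_{j,1}$ by
$$\tilde\varphi_j(x)=\varphi_{j,1}(x)-\tfrac12\big(\|x\|-5r_0\big)_+^2 .$$
Both $\mathcal B_1$ and $h=h_{j,1,1}$ lie in the centered ball of radius $4r_0$.

For $\|x\|<5r_0$, the function $\tilde\varphi_j$ equals the convex function $\varphi_{j,1}$. For $\|x\|>4r_0$, it equals
$$\Big[\tfrac12\|x\|^2-\tfrac12(\|x\|-5r_0)_+^2\Big]-2\langle h,x\rangle+\|h\|^2,$$
which is a Huber function plus an affine function. So $\tilde\varphi_j$ is locally convex everywhere, and hence convex.

In the second region, its gradient has norm at most $13r_0$. Directional derivatives of a convex function are monotone along lines, so this bound holds everywhere. Thus $\frac{n\mu}{2m}\tilde\varphi_j$ is $G$-Lipschitz.

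The subtracted function is deterministic and vanishes near $X$. The minimizer is therefore still $X$, and the answers outside $\mathcal B_1$ depend on the same variables as before. These are the only properties of the losses that Lemmas B.2 and B.3 use, so both lemmas apply. Part (a) of Lemma B.3 gives
$$\varepsilon\ge\frac{\sqrt d}{32Am}\ge c\,\frac{G\sqrt d}{\mu n\alpha}.\qquad∎$$
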